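\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fa}{\mathfrak{a}}

\title{On a short proof of the Mordukhovich criterion\\ with respect to a set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin, Thinh and Yao characterized the Aubin property of a multifunction with
respect to a closed convex set, together with its exact constant, by a limiting
coderivative with respect to that set. We give a short proof of their theorem
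directly from the definitions. The normal vector needed for sufficiency is
first written down explicitly at a minimizer of one continuous function over
the graph. A single limit of such vectors then gives both the criterion and the
exact constant. No variational principle or subdifferential calculus is used.
An example shows why the function being minimized has to be smoothed.
\end{abstract}

\section{Introduction}

The \emph{Aubin property} of a multifunction $F:\R^n\rightrightarrows\R^m$
around $(\bar x,\bar y)\in\gph F$ is a form of Lipschitz continuity that is
local in both variables. When the graph is locally closed, the Mordukhovich
criterion \cite{Mor93}, \cite[Theorem~9.40]{RW98} identifies it with the condition
\[
D^*F(\bar x,\bar y)(0)=\{0\}
\]
on the limiting coderivative, and identifies the exact Aubin constant with
$\|D^*F(\bar x,\bar y)\|$. To treat boundary points of $\dom F$, one restricts
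the arguments of $F$ to a closed convex set $\cC$. For this restricted property,
Qin, Thinh and Yao \cite[Theorem~3]{QTY23} stated the same two conclusions in
terms of a coderivative $D^*_{\cC}F$, built from those proximal normals to the
restricted graph whose first component points into $\cC$. Their theorem is the
subject of this paper.

The difficult half of such criteria is sufficiency, where a normal vector must
be produced from a failure of the Aubin property. In the unrestricted case,
Mordukhovich's proof and its simplification by Nam and Lafferriere \cite{NL13}
estimate subgradients of $(x,y)\mapsto d(y,F(x))$ and then invoke the
subdifferential criterion for Lipschitz continuity. For the restricted
property, Meng, Li, Yao and Yang \cite{MLYY21} obtained a criterion in terms of
the projectional coderivative. Their sufficiency proof
\cite[Theorem~2.2]{MLYY21} combines Ekeland's principle, the generalized Fermat
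rule and the sum rule for limiting subgradients. Mordukhovich, Wu and Yang
\cite[Lemma~3.3]{MWY22}, who work in reflexive spaces, combine Ekeland's
principle with a fuzzy sum rule. In both arguments the first component of the
normal carries an error term, so it need not point into $\cC$. Further results
on stability relative to a set, which we do not discuss, appear in
\cite{TQY24} and, for nonconvex sets, in \cite{SC25}.

The argument closest to ours is that of \cite{QTY23}. It minimizes
$\kappa\|x-u\|+\|y-v\|$ over the graph, for suitable $u$ and $v$, and separates
the cases $y=v$ and $y\ne v$ at the minimizer. In the first case the function
is not differentiable, and the vector proposed there is in general not a normal
(see Example~\ref{ex}). Our starting point is that this case disappears if one
minimizes
\begin{equation}\label{phi}
\varphi(x,y):=\kappa\|x-u\|+\sqrt{\|y-v\|^2+\varepsilon^2}
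\end{equation}
instead. The number $\varepsilon>0$ is supplied by the margin with which the
Aubin inequality fails. It causes no loss in the constant and no error term in
the normal.

In this paper, we first use \eqref{phi} to construct proximal normals with
respect to a set, and then deduce the whole theorem, including the formula for
the exact constant. Beyond elementary inequalities, only the theorems of
Weierstrass and Bolzano--Weierstrass are needed. The unsmoothed function and the
way convexity of $\cC$ enters are taken from \cite{QTY23}, and the necessity
argument is the usual one; compare \cite{QTY23} and
\cite[Theorem~2.1]{MLYY21}. The smoothing of the norm and its quadratic upper
bound are old devices of location theory \cite{EWW73,Wei37}. Proving Lipschitz
estimates through proximal subgradients at minimizers of smooth perturbations
goes back, for scalar functions, at least to Clarke, Stern and Wolenski
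\cite{CSW93}. Our contribution is to combine these devices into a direct proof
of the criterion.

\section{Preliminaries}

All spaces, including products, carry the Euclidean norm. We write $\B(x,r)$
for the closed ball with center $x$ and radius $r$, and put $\B:=\B(0,1)$. A set
$\Omega$ is \emph{locally closed} around $\bar z\in\Omega$ if
$\Omega\cap\B(\bar z,r)$ is closed for some $r>0$. We agree that
$\inf\emptyset=\infty$ and $1/\infty=0$. For $F:\R^n\rightrightarrows\R^m$ and
$\cC\subset\R^n$, the restriction $F_{\cC}$ is the multifunction with graph
\[
\gph F_{\cC}:=\{(x,y)\mid x\in\cC,\ y\in F(x)\}=\gph F\cap(\cC\times\R^m).
\]

\begin{definition}[{\cite[Definition~9.36]{RW98}}]
Let $\gph F$ be locally closed around $(\bar x,\bar y)\in\gph F_{\cC}$. A real
number $\kappa\ge0$ is an \emph{Aubin constant} if, for some neighborhoods $U$
of $\bar x$ and $V$ of $\bar y$,
\begin{equation}\label{aubin}
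F(w)\cap V\subset F(u)+\kappa\|u-w\|\B\qquad\forall u,w\in\cC\cap U.
\end{equation}
The infimum of the Aubin constants is the \emph{exact Aubin constant}
$\fa_{\cC}F(\bar x,\bar y)\in[0,\infty]$. When it is finite, $F$ has the
\emph{Aubin property with respect to} $\cC$ around $(\bar x,\bar y)$.
\end{definition}

\section{Proximal Normals with respect to a Set}

This section recalls the normal cones of \cite{QTY23} and gives the
construction on which the sufficiency proof rests.

\begin{definition}[{\cite[Definition~5]{QTY23}}]
Let $\cD$ be a closed convex set and $z\in\Omega\cap\cD$.

(i) The \emph{proximal normal cone with respect to} $\cD$, written
$N^p_{\cD}(z,\Omega)$, consists of the vectors $z^*$ such that, for some $t>0$,
the point $z+tz^*$ lies in $\cD$ and has $z$ as a nearest point in
$\Omega\cap\cD$.

(ii) The \emph{limiting normal cone with respect to} $\cD$, written
$N_{\cD}(z,\Omega)$, consists of the limits of sequences
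$z_k^*\in N^p_{\cD}(z_k,\Omega)$ with $z_k\in\Omega\cap\cD$ and $z_k\to z$.
\end{definition}

Both sets contain $0$, and both are invariant under multiplication by
$\lambda>0$, as one sees on replacing $t$ by $t/\lambda$. We only need the case
$\cD=\cC\times\R^m$ and $\Omega=G\subset\cD$. Squaring the nearest point
inequality $\|tz^*\|\le\|z'-z-tz^*\|$, $z'\in G$, shows that
$(x^*,y^*)\in N^p_{\cC\times\R^m}((x,y),G)$ exactly when, for some $t>0$, we
have $x+tx^*\in\cC$ and
\begin{equation}\label{prox}
\langle x^*,x'-x\rangle+\langle y^*,y'-y\rangle
\le\frac{\|x'-x\|^2+\|y'-y\|^2}{2t}\qquad\forall (x',y')\in G.
\end{equation}

\begin{proposition}\label{key}
Let $\cC\subset\R^n$ be closed and convex, and let $G\subset\cC\times\R^m$.
Take $(w,v)\in G$, $u\in\cC$, $\kappa>0$ and $\rho>\kappa\|u-w\|$, and put
\[
K:=\B(u,\rho/\kappa)\times\B(v,\rho).
\]
Suppose that $G\cap K$ is closed and contains no point with first component
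$u$. Then there are $(x,y)\in G\cap K$ and
$(x^*,y^*)\in N^p_{\cC\times\R^m}((x,y),G)$ with $\|x^*\|=\kappa$ and
$\|y^*\|\le1$.
\end{proposition}

\begin{proof}
Define $\varphi$ by \eqref{phi} with $\varepsilon:=\rho-\kappa\|u-w\|>0$. Then
$\varphi(w,v)=\rho$, while $\varphi>\rho$ outside $K$. Hence the compact set
$G\cap K$ contains $(w,v)$, and a minimizer $(x,y)$ of $\varphi$ over $G\cap K$
minimizes $\varphi$ over all of $G$. By assumption $x\ne u$, so both numbers
\[
a:=\|x-u\|,\qquad b:=\sqrt{\|y-v\|^2+\varepsilon^2}
\]
are positive. For $c>0$ and any real $r$ we have $r-c\le(r^2-c^2)/(2c)$, since
$(r-c)^2\ge0$. Applying this to the two terms of $\varphi$, with $c=a$ and
$c=b$, gives for every $(x',y')\in G$
\begin{align*}
0&\le\varphi(x',y')-\varphi(x,y)\\
&\le\kappa\,\frac{\|x'-x\|^2-2\langle u-x,x'-x\rangle}{2a}
+\frac{\|y'-y\|^2-2\langle v-y,y'-y\rangle}{2b}.
\end{align*}
Thus \eqref{prox} holds with
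\[
x^*:=\frac{\kappa(u-x)}{a},\qquad y^*:=\frac{v-y}{b},\qquad
t:=\min\Big\{\frac a\kappa,\,b\Big\}.
\]
As $t\kappa/a\le1$, the point $x+tx^*$ lies on the segment from $x$ to $u$, and
therefore in $\cC$. Finally, $\|x^*\|=\kappa$ and $\|y^*\|\le1$ by the
definitions of $a$ and $b$.
\end{proof}

The next example explains the role of $\varepsilon$.

\begin{example}\label{ex}
Let $\cC=\R$, $G=\{(x,2x)\mid x\in\R\}$, $(w,v)=(0,0)$, $u>0$ and $\kappa=1$.
The proximal normals to $G$ are the multiples of $(2,-1)$.

With $\varepsilon=0$ we have $\varphi(x,2x)=|x-u|+2|x|$, whose only minimizer is
$x=0$. So the nonsmooth case $y=v$ occurs even for a linear map. In Case~1 of
the proof of \cite[Theorem~3]{QTY23}, it is inferred from minimality that
$(u-x,0)$ is then a proximal normal, which is false here. The first displayed
inequality of that case has $\|x-\hat x_k\|$ where minimality gives
$\|x-x_k'\|$, in the notation of that paper.

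With $0<\varepsilon<u$, Proposition~\ref{key} applies with
$\rho=u+\varepsilon$. The minimizer moves to $x=\varepsilon/\sqrt{12}$, and the
proof returns the normal $(x^*,y^*)=(1,-1/2)$.
\end{example}

\section{Limiting Coderivative with respect to a Set and the Aubin Property}

We now pass from normals to the coderivative and prove the criterion.

\begin{definition}[{\cite[Definition~6]{QTY23}}]
Let $\cC\subset\R^n$ be closed and convex, and let
$(\bar x,\bar y)\in\gph F_{\cC}$. The \emph{limiting coderivative with respect
to} $\cC$ and its norm are given by
\begin{align*}
D^*_{\cC}F(\bar x,\bar y)(y^*)
&:=\big\{x^*\mid (x^*,-y^*)\in
N_{\cC\times\R^m}((\bar x,\bar y),\gph F_{\cC})\big\},\\
\|D^*_{\cC}F(\bar x,\bar y)\|
&:=\sup\big\{\|x^*\|\mid y^*\in\B,\ x^*\in D^*_{\cC}F(\bar x,\bar y)(y^*)\big\}.
\end{align*}
\end{definition}

The definition in \cite{QTY23} also asks that $\cC\subset\dom F$. We do not
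need this.

\begin{theorem}[The Mordukhovich criterion with respect to a set]\label{main}
Let $\cC\subset\R^n$ be closed and convex, and let the graph of
$F:\R^n\rightrightarrows\R^m$ be locally closed around
$(\bar x,\bar y)\in\gph F_{\cC}$. The following are equivalent:

{\rm(i)} $F$ has the Aubin property with respect to $\cC$ around
$(\bar x,\bar y)$.

{\rm(ii)} For some real $\kappa\ge0$,
\begin{equation}\label{bound}
\|x^*\|\le\kappa\|y^*\|\qquad
\forall y^*\in\R^m,\ x^*\in D^*_{\cC}F(\bar x,\bar y)(y^*).
\end{equation}

{\rm(iii)} $D^*_{\cC}F(\bar x,\bar y)(0)=\{0\}$.

\noindent Moreover, a real $\kappa\ge0$ satisfies \eqref{bound} if and only if
$\kappa\ge\fa_{\cC}F(\bar x,\bar y)$, and
\begin{equation}\label{exact}
\fa_{\cC}F(\bar x,\bar y)=\|D^*_{\cC}F(\bar x,\bar y)\|
\quad\text{in }[0,\infty].
\end{equation}
\end{theorem}

\begin{proof}
Put $G:=\gph F_{\cC}$, $N:=N_{\cC\times\R^m}((\bar x,\bar y),G)$ and
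$\fa:=\fa_{\cC}F(\bar x,\bar y)$. We prove two assertions:
\begin{itemize}
\item[(A)] If $\fa<\infty$, then $\|x^*\|\le\fa\|y^*\|$ for all
$(x^*,y^*)\in N$.
\item[(B)] If $0<\fa\le\infty$, then some $(x^*,y^*)\in N$ has $\|x^*\|=1$ and
$\|y^*\|\le1/\fa$.
\end{itemize}

\emph{Proof of} (A). Let \eqref{aubin} hold for $\kappa$ and open neighborhoods
$U$, $V$. Take $(x,y)\in G\cap(U\times V)$ and
$(x^*,y^*)\in N^p_{\cC\times\R^m}((x,y),G)$, with $t>0$ such that
$x+tx^*\in\cC$ and \eqref{prox} holds. For small $s>0$, convexity of $\cC$
gives $x':=x+sx^*\in\cC\cap U$. By \eqref{aubin} there is $y'\in F(x')$ with
$\|y'-y\|\le\kappa s\|x^*\|$. Inserting $(x',y')$ in \eqref{prox} and dividing
by $s$, we get
\[
\|x^*\|^2-\kappa\|x^*\|\,\|y^*\|\le\frac{s(1+\kappa^2)\|x^*\|^2}{2t}.
\]
Letting $s\to0^+$ yields $\|x^*\|\le\kappa\|y^*\|$. This inequality is preserved
under limits, so it holds on $N$. Taking the infimum over the Aubin constants
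$\kappa$ proves (A).

\emph{Proof of} (B). Fix $0<\kappa<\kappa'<\fa$ and let $\delta>0$. Since
$\kappa'$ is not an Aubin constant, there are $u,w\in\cC\cap\B(\bar x,\delta)$
and $v\in F(w)\cap\B(\bar y,\delta)$ such that
\begin{equation}\label{fail}
F(u)\cap\B(v,\rho)=\emptyset,\qquad\text{where }\rho:=\kappa'\|u-w\|.
\end{equation}
Here $u\ne w$ because $v\in F(w)$, so $\kappa\|u-w\|<\rho\le2\kappa'\delta$.
For small $\delta$, the set $K=\B(u,\rho/\kappa)\times\B(v,\rho)$ therefore lies
in any prescribed neighborhood of $(\bar x,\bar y)$. In particular, $G\cap K$
is then closed, because $\gph F$ is locally closed and $\cC$ is closed. By
\eqref{fail}, no point of $G\cap K$ has first component $u$. Hence
Proposition~\ref{key} applies.

Do this for positive numbers $\kappa_k$ increasing strictly to $\fa$, and divide
the resulting normals by $\kappa_k$. We obtain $(x_k,y_k)\in G$ within distance
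$1/k$ of $(\bar x,\bar y)$, and
\[
(x_k^*,y_k^*)\in N^p_{\cC\times\R^m}((x_k,y_k),G),\qquad
\|x_k^*\|=1,\qquad\|y_k^*\|\le1/\kappa_k.
\]
The sequence $(x_k^*,y_k^*)$ is bounded, and any of its cluster points
satisfies (B).

\emph{Deduction of the theorem.} By (A), inequality \eqref{bound} holds for
every real $\kappa\ge\fa$, so (i) implies (ii). Setting $y^*=0$ and recalling
that $0\in N$ shows that (ii) implies (iii). If (i) fails, then $\fa=\infty$,
and (B) gives a unit vector in $D^*_{\cC}F(\bar x,\bar y)(0)$. Thus (iii)
implies (i).

The inequality $\|D^*_{\cC}F(\bar x,\bar y)\|\le\fa$ follows from (A), and is
trivial if $\fa=\infty$. If $0<\kappa<\fa$, multiplying the pair in (B) by
$\kappa$ shows that $\|D^*_{\cC}F(\bar x,\bar y)\|\ge\kappa$. This proves
\eqref{exact}. Lastly, \eqref{bound} forces
$\kappa\ge\|D^*_{\cC}F(\bar x,\bar y)\|=\fa$.
\end{proof}

\begin{remark}
(i) For $\cC=\R^n$, the cone $N$ is the usual limiting normal cone to $\gph F$,
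and Theorem~\ref{main} is the classical Mordukhovich criterion with its exact
constant. For $\cC=\dom F$, assumed closed and convex, it is the criterion for
the relative Aubin property given in \cite{QTY23}.

(ii) Every element of $N^p_{\cC\times\R^m}((x,y),G)$ is an ordinary proximal
normal to $G$ lying in $T(x,\cC)\times\R^m$, where $T(x,\cC)$ is the tangent
cone. It is therefore its own projection onto that set. Consequently, the graph
of $D^*_{\cC}F(\bar x,\bar y)$ is contained in the graph of the projectional
coderivative of \cite[Definition~2.2]{MLYY21}. So Theorem~\ref{main} also gives
the sufficiency part of \cite[Theorem~2.4]{MLYY21}, and the upper estimate of
the exact constant there, without Ekeland's principle or a sum rule.
\end{remark}

\section*{Conclusion}

The Mordukhovich criterion with respect to a closed convex set follows from two
direct computations. Testing a proximal normal along its own first component
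gives necessity. Minimizing \eqref{phi} turns a failure of the Aubin inequality
into an explicit proximal normal whose first component points into $\cC$. One
cluster point of these normals gives sufficiency when the exact constant is
infinite, and the formula for that constant when it is finite.

\begin{thebibliography}{99}

\bibitem{CSW93}
Clarke, F.H., Stern, R.J., Wolenski, P.R.: Subgradient criteria for
monotonicity, the Lipschitz condition, and convexity. Canad. J. Math.
\textbf{45}, 1167--1183 (1993)

\bibitem{EWW73}
Eyster, J.W., White, J.A., Wierwille, W.W.: On solving multifacility location
problems using a hyperboloid approximation procedure. AIIE Trans. \textbf{5},
1--6 (1973)

\bibitem{MLYY21}
Meng, K.W., Li, M.H., Yao, W.F., Yang, X.Q.: Lipschitz-like property relative
to a set and the generalized Mordukhovich criterion. Math. Program.
\textbf{189}, 455--489 (2021). arXiv:2009.10536

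\bibitem{Mor93}
Mordukhovich, B.S.: Complete characterization of openness, metric regularity,
and Lipschitzian properties of multifunctions. Trans. Amer. Math. Soc.
\textbf{340}, 1--35 (1993)

\bibitem{MWY22}
Mordukhovich, B.S., Wu, P., Yang, X.: Relative well-posedness of constrained
systems accompanied by variational calculus. arXiv:2212.02727

\bibitem{NL13}
Nam, N.M., Lafferriere, G.: Lipschitz properties of nonsmooth functions and
set-valued mappings via generalized differentiation and applications.
arXiv:1302.1794

\bibitem{QTY23}
Qin, X., Thinh, V.D., Yao, J.-C.: On new generalized differentials with respect
to a set and their applications. arXiv:2307.15389 (July 2023)

\bibitem{RW98}
Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

\bibitem{SC25}
Shi, Z., Chao, M.: Stability analysis of parameterized models relative to
nonconvex constraints. Preprint, Optimization Online (December 2025)

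\bibitem{TQY24}
Thinh, V.D., Qin, X., Yao, J.-C.: A variational approach to stability relative
to a set of single-valued and set-valued mappings. ESAIM Control Optim. Calc.
Var. \textbf{30}, Article 83 (2024)

\bibitem{Wei37}
Weiszfeld, E.: Sur le point pour lequel la somme des distances de $n$ points
donn\'es est minimum. T\^ohoku Math. J. \textbf{43}, 355--386 (1937)

\end{thebibliography}

\end{document}
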